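# On the Limits of De-biased Inference When Mixing Holds Only for Pairs of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time series theory for LASSO-type estimators often restricts dependence one or two variables at a time. We determine what this costs for inference. Let at most $s$ of $p$ coefficients be non-zero, and put $\kappa_n=s\sqrt{\log p/n}$. Suppose that any two regressors and the error form an i.i.d. standard Gaussian sample, and that the design is a restricted isometry with high probability. If $s\to\infty$, $s\log^2p=o(n)$ and $\log s/\log p\to\nu<1/2$, the minimax rate for one coefficient is $n^{-1/2}+s\sqrt{\log p}/n$. With i.i.d. Gaussian rows it would be $n^{-1/2}$. When $\nu=0$, the minimax truncated mean squared error is asymptotically $(1+2\kappa_n^2)/n$, and the de-biased Ordered-Weighted-LASSO attains it. We also prove that this estimator is asymptotically normal whenever $\kappa_n\to0$, under geometric mixing of pairwise products, sub-Weibull tails, bounded eigenvalues, a sparse precision row, a non-degenerate variance and polynomial dimension. The usual argument needs $s\log p=o(\sqrt n)$.

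JEL classification: C12, C22, C55
Keywords: LASSO, De-biased estimator, Weak dependence, Minimax lower bound

## 1 Introduction

Confidence intervals in high-dimensional regression are commonly obtained by de-biasing a shrinkage estimator. Sun (n.d.) does this for the Ordered-Weighted-LASSO (OWL) of Figueiredo and Nowak (2016), allowing dependent and fat-tailed data. Two features of that paper motivate ours. First, it imposes mixing on individual columns and their products with the error, and never on the whole vector of regressors. Second, its normal limit (Theorem 2.2 there) is stated under

$$\kappa_n:=s\sqrt{\log p/n}\to0,\tag{1}$$

although the last step of the proof uses the stronger, customary condition $s\log p/\sqrt n\to0$.

We show that (1) is the exact boundary for assumptions of this kind.

First, (1) is sufficient. We prove this under geometric mixing of pairwise products, together with the tail, eigenvalue and precision-sparsity conditions used in Sun's proofs. If the whole vector is stationary and mixing, $s=o(\sqrt n)$ suffices.

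Second, (1) is necessary for every estimator, provided $s\log^2p=o(n)$ and $\log s/\log p$ has a limit below $1/2$. We construct designs in which every two columns are exactly independent Gaussian vectors, the covariance is the known identity, the compatibility constant tends to one, and the error is independent of the design. Yet no estimator beats the rate $n^{-1/2}+s\sqrt{\log p}/n$. The de-biased OWL estimator attains this rate. It also attains the exact constant when $\log s=o(\log p)$.

The mechanism is as follows. Each active control has a sample correlation of order $n^{-1/2}$ with the regressor of interest. Conditions on pairs do not make these $s$ correlations cancel. Coefficients of order $\sqrt{\log p/n}$ cannot be located, so together they cause an error of order $s\sqrt{\log p}/n$ that cannot be removed.

**Related literature** The condition $s\log p=o(\sqrt n)$ goes back to Zhang and Zhang (2014) and van de Geer et al. (2014). It arises from an $\ell_1$–$\ell_\infty$ bound on the remainder. Adamek et al. (2023) extend de-biasing to time series, and Voltarelli and Oliveira (2026) weaken the tail conditions. For i.i.d. Gaussian rows, Cai and Guo (2017) find the rate $n^{-1/2}+s\log p/n$ when the covariance is unknown and $n^{-1/2}$ when it is known. Javanmard and Montanari (2018) and Bellec and Zhang (2022) allow $s\gg\sqrt n$ for Gaussian rows with known covariance, and the former also treat a sparse precision matrix. The lower bounds beyond $n^{-1/2}$ in these papers exploit an unknown covariance. Ours has a different source and a different order.

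We borrow several tools. The comparison with a noiseless estimator follows van de Geer (2018); see also Bellec and Kuchibhotla (2019). The hidden bias is a linear functional of a sparse vector, as studied by Collier et al. (2017). The constant in our lower bound is the detection boundary of Ingster et al. (2010), which we reach by a fractional-moment argument of the kind used by Hayashi (2006). Repairing marginals one at a time is in the spirit of Alon et al. (2003). The main new step is Proposition 2.1, which makes aligned columns exactly pairwise independent.

Section 2 states the results, Section 3 gives a stationary example, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model

**Notation** The columns of the $n\times p$ matrix $X$ are $X_1,\dots,X_p$, and $X_{-1}$ omits the first. We write $\hat\Sigma=X'X/n$, $\Sigma=\mathrm E\hat\Sigma$, $\Theta=\Sigma^{-1}$ and $\lambda_0=\sqrt{\log p/n}$. The first column of $\Theta$ is $\Theta_1$, and $s_1=\|\Theta_1\|_0$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. For $x\in\mathbb R^n$, $\|x\|_n=\|x\|_2/\sqrt n$. Constants $c,C$ do not depend on $n$ and may change between lines. The law of the data may depend on $n$.

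### 2.1 The de-biased OWL estimator

Let $y=X\beta^0+\epsilon$ with $\|\beta^0\|_0\le s$ and $s\ge1$. The parameter of interest is $\beta_1^0$. Given non-random weights $w_1\ge\dots\ge w_p>0$, the OWL estimator is

$$\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|_n^2+J(\beta),\qquad J(\beta)=\sum_jw_j|\beta|_{[j]},$$

where $|\beta|_{[1]}\ge\dots\ge|\beta|_{[p]}$ are the ordered absolute entries. Equal weights give the LASSO.

Let $\hat\gamma$ minimize $\frac12\|X_1-X_{-1}g\|_n^2+\lambda_{\rm nw}\|g\|_1$ over $g$. Put $\hat\eta=X_1-X_{-1}\hat\gamma$, $\hat\tau^2=\hat\eta'X_1/n$ and $\hat\epsilon=y-X\hat\beta$. Sun's de-biased estimator and variance estimator are

$$\hat b_1=\hat\beta_1+\frac{\hat\eta'\hat\epsilon}{n\hat\tau^2},\qquad \hat\sigma^2=\frac1{n\hat\tau^4}\sum_i\hat\eta_i^2\hat\epsilon_i^2 .$$

The population counterparts are $\gamma=\Sigma_{-1,-1}^{-1}\Sigma_{-1,1}$, $\eta=X_1-X_{-1}\gamma$ and $\tau^2=1/\Theta_{11}$, so that $X\Theta_1=\eta/\tau^2$.

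### 2.2 Asymptotic properties

**Assumption 1 (Random variables).** *For all $U,V\in\{X_1,\dots,X_p,\epsilon,\eta\}$, with common constants:*

*(a) the scalar sequence $\{U_iV_i\}$ is $\alpha$-mixing with $\alpha_k\le c\phi^k$, $0<\phi<1$;*

*(b) $\mathbb P(|U_i|>x)\le c_1\exp(-c_2x^q)$ for all $x>0$, where $q>0$;*

*(c) $\mathrm E(X_{i,j}\epsilon_i)=0$ for all $i,j$, and the eigenvalues of $\Sigma$ lie in $[1/C,C]$.*

Sun's Assumption 1 does not list the conditions on $\eta$, on products of two regressors, or on the eigenvalues. Sun's Appendices A.2–A.4 use these conditions or the concentration bounds they imply.

**Assumption 2 (Dimension and penalties).** *We have $p\to\infty$, $p\le n^C$ and $s_1\log p=o(\sqrt n)$. All $w_j$ and $\lambda_{\rm nw}$ lie in $[C_1\lambda_0,C_2\lambda_0]$, where $C_1$ is a sufficiently large constant.*

**Theorem 2.1 (Sufficiency).** *Let Assumptions 1 and 2 hold, and suppose that either*

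*(a) $\kappa_n\to0$, or*

*(b) $s=o(\sqrt n)$, and the vector process $(X_{i,1},\dots,X_{i,p},\epsilon_i)$ is stationary and $\alpha$-mixing with $\alpha_k\le c\phi^k$.*

*Then*

$$\sqrt n(\hat b_1-\beta_1^0)=\Theta_1'X'\epsilon/\sqrt n+o_p(1).\tag2$$

*In case (a) the remainder is $O_p(\kappa_n+s_1\log p/\sqrt n)$. If $\sigma_n^2=\mathrm{Var}(\Theta_1'X'\epsilon/\sqrt n)$ is bounded away from zero, then $\sqrt n(\hat b_1-\beta_1^0)/\sigma_n\Rightarrow N(0,1)$. If $\{\eta_i\epsilon_i\}$ is serially uncorrelated, then $\hat\sigma^2-\sigma_n^2=o_p(1)$.*

Proof: see Appendix A.2.

**Remark 1** When the scores $\eta_i\epsilon_i$ are serially correlated, $\sigma_n^2$ is a long-run variance, and $\hat\sigma^2$ need not estimate it.

### 2.3 The minimax risk

Put $\delta_n=(\log p)^{-1/2}$. Let $\mathcal P_n$ consist of all $\beta^0$ with $\|\beta^0\|_0\le s$, together with all laws of $(X,\epsilon)$ that satisfy two conditions.

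**(P1)** For every $j\ne k$, the vectors $X_j,X_k,\epsilon$ are independent $N(0,I_n)$.

**(P2)** With probability at least $1-1/n$, $\big|\|Xv\|_n^2-\|v\|_2^2\big|\le\delta_n\|v\|_2^2$ for all $v$ with $\|v\|_0\le2s$.

Under (P1), both our Assumption 1 and Sun's hold with zero mixing coefficients and $\Sigma=I$. On the event in (P2), the compatibility constant for supports of size $s$ is at least $1-25\delta_n$. So $\mathcal P_n$ is a favourable special case of that framework.

As is usual in asymptotic minimax theory, we truncate the loss:

$$\mathcal R_n(K)=\inf_{\tilde b}\ \sup_{\mathcal P_n}\ \mathrm E\min\big\{n(\tilde b-\beta_1^0)^2,\ K(1+\kappa_n^2)\big\}.$$

The infimum is over all estimators. For $0\le\nu<1/2$, define

$$\rho(\nu)=\sup_{0<u\le1}\Big(\frac1{1+u}-\frac\nu u\Big)=\begin{cases}(1-\sqrt\nu)^2,&\nu\le1/4,\\ 1/2-\nu,&\nu>1/4.\end{cases}$$

**Assumption 3 (Rates on $n$, $p$ and $s$).** *$s\to\infty$, $s\log^2p=o(n)$ and $\log s/\log p\to\nu\in[0,1/2)$.*

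**Theorem 2.2 (Minimax risk).** *Let Assumption 3 hold and fix $\iota\in(0,1)$. For every sufficiently large fixed $K$ and all large $n$,*

$$(1-\iota)\big\{1+2\rho(\nu)\kappa_n^2\big\}\ \le\ \mathcal R_n(K)\ \le\ (1+\iota)\big\{1+2(1-\nu)\kappa_n^2\big\}.\tag3$$

*The lower bound remains true if $\epsilon$ must be independent of $X$ and the rows must be exchangeable. The upper bound is attained by $\hat b_1$ when $\lambda_{\rm nw}\ge2\lambda_0$ and all weights lie in $[(1+\iota/8)\lambda_*,(1+\iota/4)\lambda_*]$, where $\lambda_*=\sqrt{2\log(p/s)/n}$.*

Proof: see Appendices A.3 and A.5.

**Remark 2** The minimax rate is therefore $n^{-1/2}+s\sqrt{\log p}/n$. For $\nu=0$ the constants match, and the usual variance bound is multiplied by $1+2s^2\log p/n$. For $p=n^D$ and $s=n^{1/2+o(1)}$, the theorem applies for every $D>1$, and the ratio of the two constants tends to one as $D$ grows.

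**Corollary 2.1 (Necessity).** *Under Assumption 3, an estimator with $\sqrt n(\tilde b-\beta_1^0)\Rightarrow N(0,1)$ uniformly over $\mathcal P_n$ exists if and only if $\kappa_n\to0$. If $\kappa_n\to\infty$, no estimator is uniformly $\sqrt n$-consistent.*

Proof: see Appendix A.6.

In particular, neither cross-fitting nor a different penalty can weaken (1) in this model.

### 2.4 The least favourable design

Write $\bar X_j=X_j/\|X_j\|_2$. Let $\mu$ be the law of the inner product of two independent uniform unit vectors in $\mathbb R^n$. Split $[-1,1]$ into intervals $I_1,\dots,I_r$ of $\mu$-measure $1/r$.

For $S\subset\{2,\dots,p\}$ with $|S|=s-1$, define the *aligned law* $Q_S$ as follows. Draw $R$ uniformly from $\{1,\dots,r\}$. Then draw a standard Gaussian matrix $X$ conditioned on

$$\bar X_1'\bar X_j\in I_R\quad\text{for all }j\in S.$$

Each column is still independent of $X_1$, but the sample correlations of the columns in $S$ with $X_1$ move together. Two columns in $S$ are slightly dependent. The next result removes that dependence exactly.

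**Proposition 2.1.** *Let Assumption 3 hold, and fix $r\ge2$ and $\pi\in(0,1)$. For large $n$ there is a law $P_S$ of $X$ with exchangeable rows under which any two columns are independent $N(0,I_n)$, (P2) holds, and*

$$P_S(F)\ge(1-\pi)Q_S(F)-o(1)$$

*uniformly in $S$ and in the event $F$.*

Proof: see Appendix A.4.

## 3 A stationary example

The extra variance also appears in an ordinary distributed-lag regression. Let $\{\xi_i\}$ and $\{F_i\}$ be independent sequences of i.i.d. random signs, representing a treatment and a state variable. Put

$$X_{i,1}=\xi_i,\qquad X_{i,j}=\xi_iF_{i-j}\quad(2\le j\le s+1).$$

Fill the remaining columns with independent random signs, and let $\epsilon\sim N(0,I_n)$ be independent of everything else. Set $\beta_j^0=1$ for $2\le j\le s+1$, and $\beta^0_j=0$ otherwise.

**Proposition 3.1.** *This design is strictly stationary, and any two columns consist of $2n$ independent random signs. Suppose Assumption 2 holds with equal weights $w$, and $sw\to c_0\in(0,\infty)$. Then $\sqrt n(\hat b_1-\beta_1^0)\Rightarrow N(0,1+c_0^2)$, while $\hat\sigma^2\to1$ in probability.*

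Proof: see Appendix A.6.

For $c_0=1$, the nominal 95% interval has limiting coverage of about 83%.

## 4 Concluding remarks

When dependence is restricted only through pairs, $s\sqrt{\log p/n}\to0$ is the boundary for standard inference on one coefficient. Under the conditions above, de-biased OWL is valid up to this boundary and rate-optimal beyond it. We have not determined the exact constant in (3) for $\nu>0$ or the rate for $\nu\ge1/2$. Our lower bound does not apply to jointly mixing designs, and we do not claim that Theorem 2.1(b) is sharp.

## References

Adamek, R., S. Smeekes, and I. Wilms (2023): "Lasso inference for high-dimensional time series," *Journal of Econometrics*, 235.

Alon, N., O. Goldreich, and Y. Mansour (2003): "Almost k-wise independence versus k-wise independence," *Information Processing Letters*, 88.

Bellec, P. C. and A. K. Kuchibhotla (2019): "First order expansion of convex regularized estimators," *NeurIPS*.

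Bellec, P. C. and C.-H. Zhang (2022): "De-biasing the lasso with degrees-of-freedom adjustment," *Bernoulli*, 28.

Bühlmann, P. and S. van de Geer (2011): *Statistics for High-Dimensional Data*, Springer.

Cai, T. T. and Z. Guo (2017): "Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity," *Annals of Statistics*, 45.

Collier, O., L. Comminges, and A. B. Tsybakov (2017): "Minimax estimation of linear and quadratic functionals on sparsity classes," *Annals of Statistics*, 45.

Davydov, Y. A. (1968): "Convergence of distributions generated by stationary stochastic processes," *Theory of Probability and Its Applications*, 13.

Ekström, M. (2014): "A general central limit theorem for strong mixing sequences," *Statistics and Probability Letters*, 94.

Figueiredo, M. and R. Nowak (2016): "Ordered weighted L1 regularized regression with strongly correlated covariates: Theoretical aspects," *AISTATS*.

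Hayashi, M. (2006): "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Transactions on Information Theory*, 52.

Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010): "Detection boundary in sparse regression," *Electronic Journal of Statistics*, 4.

Javanmard, A. and A. Montanari (2018): "Debiasing the lasso: Optimal sample size for Gaussian designs," *Annals of Statistics*, 46.

Merlevède, F., M. Peligrad, and E. Rio (2011): "A Bernstein type inequality and moderate deviations for weakly dependent sequences," *Probability Theory and Related Fields*, 151.

Sun, C. (n.d.): "On the inference of a LASSO-type estimator with highly correlated variables," preliminary version, Bayes Business School.

van de Geer, S. (2018): "On tight bounds for the Lasso," arXiv:1804.00989.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014): "On asymptotically optimal confidence regions and tests for high-dimensional models," *Annals of Statistics*, 42.

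Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

Voltarelli, L. and R. I. Oliveira (2026): "Debiasing the Lasso under weaker tail assumptions," arXiv:2608.04800.

Zhang, C.-H. and S. S. Zhang (2014): "Confidence intervals for low dimensional parameters in high dimensional linear models," *Journal of the Royal Statistical Society B*, 76.

## A Technical proofs

### A.1 Auxiliary lemmas

**Lemma 1.** *Let a triangular array $\{z_i\}$ satisfy mixing and tail bounds of the form in Assumption 1(a)–(b), and put $M_n=n^{-1}\sum_i(z_i-\mathrm Ez_i)$. Then:*

*(i) $\mathrm EM_n^2\le C/n$;*

*(ii) $\mathbb P(|M_n|>C\lambda_0)\le Cp^{-3}$ when $p$ is at most polynomial in $n$;*

*(iii) $M_n/(\mathrm EM_n^2)^{1/2}\Rightarrow N(0,1)$ if $n\mathrm EM_n^2$ is bounded away from zero.*

These are consequences of Davydov's (1968) covariance inequality, Merlevède et al. (2011, Theorem 1 and Remark 1), and Ekström (2014), respectively.

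Let $S_0$ be the support of $\beta^0$. Put $\Delta=\hat\Sigma-\Sigma$ and $B=X'\epsilon/n$. Put $A_1=0$ and $A_j=\eta'X_j/n$ for $j\ge2$. All of these have mean zero. Define the noiseless estimator

$$\bar\beta=\arg\min_\beta\ \tfrac12(\beta-\beta^0)'\Sigma(\beta-\beta^0)+J(\beta),$$

and set $h=\beta^0-\bar\beta$, $d=\hat\beta-\bar\beta$, $\bar z=\Sigma h$ and $\hat z=X'\hat\epsilon/n$. The vector $h$ is non-random.

**Lemma 2.** *Let $0\le t<1$ and $T=S_0\cup\{j:|\bar z_j|>tw_p\}$. Then $\|\bar z\|_\infty,\|\hat z\|_\infty\le w_1$, $\|h\|_2\le w_1\sqrt s/\Lambda_{\min}(\Sigma)$, $h_{T^c}=0$, and*

$$d'\hat\Sigma d+(1-t)w_p\|d_{T^c}\|_1\le(B+\Delta h)'d.\tag{A.1}$$

*If $\Sigma=I$, then $T=S_0$.*

*Proof.* The vectors $\bar z$ and $\hat z$ are subgradients of the norm $J$ at $\bar\beta$ and $\hat\beta$. Thus $\bar z'v\le J(v)\le w_1\|v\|_1$ for all $v$ and $\bar z'\bar\beta=J(\bar\beta)$, and likewise for $\hat z$. This gives the sup-norm bounds. The bound on $h$ follows from

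$$h'\Sigma h\le J(\beta^0)-J(\bar\beta)\le J(\beta^0)-J(\bar\beta_{S_0})\le J(h_{S_0})\le w_1\sqrt s\|h\|_2 .$$

Since $J(v)$ is the largest weighted sum of the $|v_j|$ over permutations of the weights, $J(v)\ge J(v_T)+w_p\|v_{T^c}\|_1$. Hence

$$J(v)-\bar z'v\ge(1-t)w_p\|v_{T^c}\|_1 .$$

Taking $v=\bar\beta$ gives $\bar\beta_{T^c}=0$. Taking $v=\hat\beta$ gives

$$(\hat z-\bar z)'d=\{J(\hat\beta)-\bar z'\hat\beta\}+\{J(\bar\beta)-\hat z'\bar\beta\}\ge(1-t)w_p\|d_{T^c}\|_1 .$$

Now (A.1) follows from $\hat z-\bar z=B+\Delta h-\hat\Sigma d$. If $\Sigma=I$, zeroing the coordinates outside $S_0$ lowers the noiseless objective, so $\bar z=h$ vanishes there. □

### A.2 Proof of Theorem 2.1

By Lemma 1, $\|\Delta\|_\infty$, $\|A\|_\infty$ and $\|B\|_\infty$ are at most $C\lambda_0$ with probability tending to one, and every entry has second moment $O(1/n)$. Take $t=1/4$ in Lemma 2. Then $\|\bar z\|_2\le C\sqrt s\lambda_0$, so $|T|\le Cs$ and $\|h\|_1\le C\kappa_n$. In both cases of the theorem, $s=o(\sqrt n)$.

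**Step 1: the terms involving $h$.** We show that $\sqrt nA'h=o_p(1)$ and

$$\|\Delta h\|_\infty=o_p(\lambda_0),\qquad\|(\Delta h)_T\|_2=O_p(\sqrt{s/n}).\tag{A.2}$$

In case (a), $\|\Delta h\|_\infty\le\|\Delta\|_\infty\|h\|_1=o_p(\lambda_0)$. By Minkowski's inequality, $A'h$ and each $(\Delta h)_j$ have $L^2$ norm at most $C\kappa_n/\sqrt n$. This proves the claims, with $\sqrt nA'h=O_p(\kappa_n)$.

In case (b), put $V=Xh$. For large $n$ and all $m\ge2$,

$$\|V_i\|_{L^2}\le n^{-1/5},\qquad\|V_i\|_{L^m}\le C\|h\|_1m^{1/q}\le C\sqrt{\log n}\,m^{1/q}.$$

Using $\mathrm E|V_i|^m\le\|V_i\|_{L^2}\|V_i\|_{L^{2m-2}}^{m-1}$ and $n^{-1/(5m)}\le5m/\log n$, we get

$$\|V_i\|_{L^m}\le C(\log n)^{-1/2}m^{1+1/q}.$$

So $\sqrt{\log n}\,V_i$ obeys a tail bound with exponent $q/(q+1)$. Its products with $X_{i,j}$ and $\eta_i$ are mixing, and Lemma 1 gives (A.2). The centred variable $A'h=\eta'V/n-h_1\eta'X_1/n$ has variance $o(1/n)$.

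The remaining steps use only Assumptions 1–2, $s=o(\sqrt n)$ and (A.2), until we insert the bound on $A'h$.

**Step 2: the size of $d$.** For $C_1$ large, $\|B+\Delta h\|_\infty\le w_p/2$ with probability tending to one. Then (A.1) gives

$$d'\hat\Sigma d+c\lambda_0\|d_{T^c}\|_1\le D_n\|d\|_2,\qquad D_n=O_p(\sqrt{s/n}).\tag{A.3}$$

In particular $\|d_{T^c}\|_1\le CD_n\|d\|_2/\lambda_0$ and $\|d\|_1\le O_p(\sqrt s)\|d\|_2$. Therefore

$$|d'\Delta d|\le\|\Delta_{TT}\|_F\|d\|_2^2+2\|\Delta\|_\infty\|d\|_1\|d_{T^c}\|_1\le O_p(s/\sqrt n)\|d\|_2^2 .$$

So $d'\hat\Sigma d\ge c\|d\|_2^2$ with probability tending to one, and (A.3) yields

$$\|d\|_2=O_p(\sqrt{s/n}),\qquad\lambda_0\|d_{T^c}\|_1=O_p(s/n).$$

It follows that $\|d\|_1=o_p(1)$ and

$$|A'd|\le\|A_T\|_2\|d\|_2+\|A\|_\infty\|d_{T^c}\|_1=O_p(s/n).\tag{A.4}$$

**Step 3: the expansion.** With probability tending to one, $\|A\|_\infty\le\lambda_{\rm nw}/2$. Since $s_1\|\Delta\|_\infty=o_p(1)$, the nodewise compatibility constant is bounded below. The standard LASSO bounds (Bühlmann and van de Geer, 2011, Theorem 6.1 and Corollary 6.8) give

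$$\|\hat\gamma-\gamma\|_1=O_p(s_1\lambda_0),\qquad\|\hat\eta-\eta\|_n=O_p(\sqrt{s_1}\lambda_0).$$

Hence $\hat\tau^2-\tau^2=O_p(\sqrt{s_1}\lambda_0)$. Next, $\Sigma(\beta^0-\hat\beta)=\hat z-B-\Delta h+\Delta d$ has sup-norm $O_p(\lambda_0)$. As $\|\Theta_1\|_1\le C\sqrt{s_1}$, we get $\hat\beta_1-\beta_1^0=O_p(\sqrt{s_1}\lambda_0)$.

By definition, $\hat\tau^2(\hat b_1-\beta_1^0)=\hat\eta'e/n$, where

$$e=\hat\epsilon+X_1(\hat\beta_1-\beta_1^0)=\epsilon+X_{-1}(h-d)_{-1}.$$

Use the second form of $e$ against $\eta$ and the first against $\hat\eta-\eta$:

$$\hat\tau^2(\hat b_1-\beta_1^0)=\frac{\eta'\epsilon}n+A'(h-d)-(\hat\gamma-\gamma)'\hat z_{-1}+(\hat\beta_1-\beta_1^0)\frac{X_1'(\hat\eta-\eta)}n.\tag{A.5}$$

The last two terms are $O_p(s_1\lambda_0^2)$. With (A.4),

$$\hat\tau^2\sqrt n(\hat b_1-\beta_1^0)=\frac{\eta'\epsilon}{\sqrt n}+\sqrt nA'h+O_p\Big(\frac{s+s_1\log p}{\sqrt n}\Big).\tag{A.6}$$

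Step 1 now gives (2) and the stated remainder. Lemma 1(iii) gives the normal limit.

**Step 4: the variance estimator.** By Markov's inequality and (A.3), $\|\hat\epsilon-\epsilon\|_n\le\|Xh\|_n+\|Xd\|_n=O_p(\sqrt s\lambda_0)$. The largest entries of $X$, $\epsilon$, $\eta$, and hence of $\hat\eta$, are $O_p(\log^{1/q}n)$. Writing $\odot$ for the entrywise product,

$$\|\hat\eta\odot\hat\epsilon-\eta\odot\epsilon\|_n\le\|\hat\eta\|_\infty\|\hat\epsilon-\epsilon\|_n+\|\epsilon\|_\infty\|\hat\eta-\eta\|_n=o_p(1).$$

By Lemma 1(i), $\hat\sigma^2=n^{-1}\tau^{-4}\sum_i\mathrm E\eta_i^2\epsilon_i^2+o_p(1)$. For uncorrelated scores the leading term is $\sigma_n^2$. □

### A.3 Proof of the upper bound in Theorem 2.2

Consider any sequence of elements of $\mathcal P_n$. Here $\Sigma=I$ and $\eta=X_1$. Lemma 2 with $t=0$ gives $T=S_0$ and $\|h\|_\infty\le w_1$. Also $\lambda_*^2/\lambda_0^2\to2(1-\nu)$.

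Each $G_j=X_j'\epsilon/\|\epsilon\|_2$ is standard normal. Hence $\mathrm E\sum_{j\in S_0}G_j^2\le s$ and

$$\mathrm E\sum_j\big(|G_j|-\sqrt{2\log(p/s)}\big)_+^2\le2s .$$

Since $B_j=G_j\|\epsilon\|_2/n$,

$$B'd\le O_p(\sqrt{s/n})\|d\|_2+(1+o_p(1))\lambda_*\|d_{T^c}\|_1 .$$

Sort the entries of $d$ by size and cut them into blocks of $s$. This writes $d$ as a sum of $s$-sparse vectors whose Euclidean norms sum to at most

$$\|d\|_2+\|d\|_1/\sqrt s\le N(d):=2\|d\|_2+\|d_{T^c}\|_1/\sqrt s .$$

On the event in (P2), it follows that $|d'\Delta h|\le\delta_nw_1\sqrt s\,N(d)$ and $|d'\Delta d|\le\delta_nN(d)^2$.

We have $\delta_nw_1=O(n^{-1/2})=o(\lambda_0)$ and $w_p\ge(1+\iota/8)\lambda_*$. So (A.1) again implies (A.3). This gives $N(d)\le(2+o_p(1))\|d\|_2$, hence $d'\hat\Sigma d\ge\|d\|_2^2/2$ with probability tending to one.

Each $X_j'\bar X_1$, $j\ge2$, is standard normal, so $\|A\|_\infty<2\lambda_0$ with probability tending to one. Thus (A.4) holds as before. On the same event $\hat\gamma=0$, and $\hat\tau^2=\|X_1\|_n^2\to1$. By (A.5),

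$$\sqrt n(\hat b_1-\beta_1^0)=(1+o_p(1))\{\zeta_n+O_p(s/\sqrt n)\},\qquad\zeta_n=X_1'\epsilon/\sqrt n+\sqrt nA'h.\tag{A.7}$$

By (P1), the two terms of $\zeta_n$ are uncorrelated, and $n\mathrm EA_j^2\le1$. Therefore

$$\mathrm E\zeta_n^2\le1+\|h\|_1^2\le1+s^2w_1^2\le1+(1+\iota/4)^2(2-2\nu+o(1))\kappa_n^2 .$$

Since $s/\sqrt n=o(\kappa_n)$, the left side of (A.7) is $\zeta_n+o_p(\sqrt{1+\kappa_n^2})$. The function $x\mapsto\min(x^2,K)$ is bounded and Lipschitz, and the upper bound follows. □

### A.4 Proof of Proposition 2.1

Call a sequence *negligible* if it is $O(n^{-k})$ for every $k$. By Assumption 3, $s\log p=o(n\delta_n^2)$, and $n\delta_n^2\ge\sqrt n$ for large $n$. So $\exp(Cs\log p-cn\delta_n^2)$ is negligible for any fixed $c,C>0$.

We use two bounds from Vershynin (2018, Theorem 4.6.1 and Corollary 4.4.8). Each fails with probability at most $4e^{-x^2}$.

- A standard Gaussian $n\times m$ matrix $G$ satisfies $\|G'G/n-I\|_{\rm op}\le C(\sqrt m+x)/\sqrt n$, provided the right side is at most one.
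- A symmetric $m\times m$ matrix whose upper entries are independent and centred, with sub-Gaussian norms at most $L$, has operator norm at most $CL(\sqrt m+x)$.

**Step 1: reduction to correlation matrices.** Let $S_+=\{1\}\cup S$. Given a random $s\times s$ correlation matrix $\Gamma$, set

$$X_{S_+}=O\,\Gamma^{1/2}\,\mathrm{diag}(\chi_1,\dots,\chi_s).\tag{A.8}$$

Here $O$ is a uniform $n\times s$ orthonormal frame, the $\chi_j^2$ are chi-squared with $n$ degrees of freedom, and all ingredients are independent. The other columns are independent $N(0,I_n)$.

The resulting law is invariant under orthogonal maps of $\mathbb R^n$, so the rows are exchangeable. An invariant law of two unit vectors is determined by the law of their inner product. Hence the columns are pairwise independent Gaussian vectors as soon as every off-diagonal entry of $\Gamma$ has law $\mu$.

Let $\mathbb G$ be the law of $\Gamma$ for independent Gaussian columns. Under $\mathbb G$, distinct entries above the diagonal are pairwise independent; if two share an index, condition on the shared column. The law $Q_S$ arises in (A.8) from the law $Q$ with $\mathbb G$-density

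$$\frac1r\sum_{R=1}^r\prod_{j\in S}r\,\mathbf 1\{\Gamma_{1j}\in I_R\}\ \le\ r^s .$$

Let $\mathcal G$ be the set of symmetric matrices with unit diagonal and $\|\Gamma-I\|_{\rm op}\le\delta_n/4$. All of them are correlation matrices. By the first bound, $Q(\mathcal G^c)\le r^s\mathbb G(\mathcal G^c)$ is negligible.

**Step 2: the marginals of $Q$.** Under $Q$, each $\Gamma_{1j}$ has law $\mu$. For distinct $j,k\in S$, the entry $\Gamma_{jk}$ has $\mu$-density

$$\psi_n(t)=r\sum_{R=1}^r\mathbb P(U'x\in I_R,\ U'\tilde x\in I_R),$$

where $U$ is uniform on the sphere and $x,\tilde x$ are unit vectors with inner product $t$.

If $t=t_n\to0$, then $\sqrt n(U'x,U'\tilde x)\Rightarrow N(0,I_2)$. The intervals $\sqrt nI_R$ converge to the normal quantile intervals. So $\psi_n(t_n)\to1$, and therefore $\sup_{|t|\le\delta_n}\psi_n(t)\to1$.

Given $\bar X_1$ and the first row of $\Gamma$, the components of $\bar X_j$ and $\bar X_k$ orthogonal to $\bar X_1$ are independent and symmetric. Thus

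$$|\mathrm E_Q\Gamma_{jk}|=|\mathrm E_Q\Gamma_{1j}\Gamma_{1k}|\le1/n .$$

**Step 3: compensation.** For an entry $e$ above the diagonal, let $Q_e$ be its law under $Q(\cdot\mid\mathcal G)$. By Step 2, $(1-\pi)Q_e\le\mu$ for large $n$. Hence

$$\mu_e=\{\mu-(1-\pi)Q_e\}/\pi$$

is a probability measure. Its mean is $O(1/n)$. Since $\mu_e\le\mu/\pi$, its sub-Gaussian norm is $O(n^{-1/2})$.

Let $H$ be the law of the symmetric matrix with unit diagonal and independent upper entries of laws $\mu_e$. Under $H$, the mean of $\Gamma-I$ has operator norm $O(s/n)$. By the second bound, $H(\mathcal G^c)$ is negligible. Put

$$\tilde P=(1-\pi)Q(\cdot\mid\mathcal G)+\pi H .$$

Every off-diagonal entry has law exactly $\mu$ under $\tilde P$, and $\omega=\tilde P(\mathcal G^c)$ is negligible.

**Step 4: restoring positive semidefiniteness.** Matrices outside $\mathcal G$ may fail to be correlation matrices, so we replace that part of $\tilde P$. Let $f_e$ be the $\mu$-density of the $e$-marginal of the restriction $\tilde P|_{\mathcal G^c}$. Then $\int f_e\,d\mu=\omega$. With $M_s=\binom s2$, define

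$$P^*=\frac{\tilde P|_{\mathcal G}+\sum_ef_e(\Gamma_e)\,\mathbb G}{1+(M_s-1)\omega}.$$

By pairwise independence under $\mathbb G$, the $e$-marginal of the numerator is

$$(1-f_e)\mu+f_e\mu+(M_s-1)\omega\mu .$$

So $P^*$ is a probability law on correlation matrices, and every off-diagonal entry has law $\mu$. Let $P_S$ be the law that it induces through (A.8). Since $M_s\omega$ and $Q(\mathcal G^c)$ are negligible, the stated comparison with $Q_S$ holds, and $P^*(\mathcal G^c)$ is negligible.

**Step 5: condition (P2).** Couple $X$ with a standard Gaussian matrix $X^0$ that has the same columns outside $S_+$ and whose block $X^0_{S_+}$ has polar factor $O$. Then $X_{S_+}=X^0_{S_+}L$, where

$$L=(X_{S_+}^{0\prime}X^0_{S_+})^{-1/2}\,\Gamma^{1/2}\,\mathrm{diag}(\chi_j).$$

A union bound shows that, outside an event of negligible probability, three things hold: $\Gamma\in\mathcal G$; all $|\chi_j^2/n-1|\le\delta_n/100$; and $X^0/\sqrt n$ preserves the squared norms of $3s$-sparse vectors within a factor $1\pm\delta_n/100$. The squared singular values of $L$ then lie in $1\pm\delta_n/2$.

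For $2s$-sparse $v$, we have $Xv=X^0\tilde v$, where $\tilde v=(Lv_{S_+},v_{S_+^c})$ is $3s$-sparse. This proves (P2). □

### A.5 Proof of the lower bound in Theorem 2.2

Fix $r$, $\pi$ and $0<\rho'<\rho(\nu)$. Choose $u\in(0,1]$ with $\rho'<1/(1+u)-\nu/u$. Put $s'=s-1$, $a=\sqrt{2\rho'\log p/n}$ and $v_n=1+\kappa_n^2$, and write $K=4M^4$.

Take $s'$ disjoint blocks of $m=\lfloor(p-1)/s'\rfloor$ indices in $\{2,\dots,p\}$. The prior picks $S$ by drawing one index uniformly from each block. It sets $\beta_j^0=a$ on $S$ and $\beta^0_j=0$ at the other $j\ge2$. Independently, $\vartheta=\beta_1^0\sqrt{n/v_n}$ is uniform on $[-M^2,M^2]$. Given $S$, we draw $X\sim P_S$ and an independent $\epsilon\sim N(0,I_n)$. Every such model belongs to $\mathcal P_n$.

We may clip any estimator of $\vartheta$ to $[-M^2,M^2]$, after which its squared error is at most $K$. By Proposition 2.1, $\mathcal R_n(K)/v_n$ is at least $(1-\pi)$ times the Bayes risk for $\vartheta$ with $X\sim Q_S$, minus $o(1)$. Since the loss is bounded, we may also change the joint law by $o(1)$ in total variation. We do so three times.

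For $j\ge2$, write $X_j=Z_j\bar X_1+W_j$ with $W_j\perp X_1$. Decompose $y$ into $(y_0,y_\perp)$ and $\epsilon$ into $(\epsilon_0,\epsilon_\perp)$ in the same way. Then

$$y_0=\beta_1^0\|X_1\|_2+a\sum_{j\in S}Z_j+\epsilon_0,\qquad y_\perp=a\sum_{j\in S}W_j+\epsilon_\perp .$$

Given $(X_1,R)$, the columns in $S$ are i.i.d., and unconditionally each $Z_j$ is standard normal. Let $m_R=\mathrm E(Z_j\mid R)$ for $j\in S$.

**Step 1: replace $\sum_{j\in S}Z_j$ by $s'm_R$ in $y_0$.** The variable $\epsilon_0$ is standard normal, independent of the rest, and appears only in $y_0$. So the change in total variation is at most

$$a\,\mathrm E\Big|\sum_{j\in S}Z_j-s'm_R\Big|\le a\sqrt s\to0 .$$

**Step 2: make the $W_j$ Gaussian.** The event $\bar X_1'\bar X_j\in I_R$ has the form $Z_j/\|W_j\|_2\in(t_-,t_+)$. Given $(X_1,R)$, the density of $W_j$ relative to the standard Gaussian law on $X_1^\perp$ is therefore

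$$g(\|W_j\|_2),\qquad g(x)=r\{\Phi(t_+x)-\Phi(t_-x)\}.$$

The function $g$ is $r$-Lipschitz in $\log x$. Under the Gaussian law, $\mathrm{Var}(\log\|W_j\|_2)=O(1/n)$, so $\mathrm E(g-1)^2=O(1/n)$. The chi-squared divergence for all $s'$ columns is thus $O(s/n)\to0$.

Replace the law of each $W_j$, $j\in S$, by the Gaussian law. Keep the conditional law of $Z_j$ given $W_j$ when $g\ge1/2$, and make it standard normal otherwise. By Chebyshev's inequality, this last change costs $O(s/n)$. Now $Z_j$ has conditional density at most $2r$ relative to $N(0,1)$.

**Step 3: make $X_{-1}$ independent of the rest.** Let $V=(\vartheta,R,X_1,y)$. Its law does not depend on $S$. Let $\mathbb P_0$ be the law under which $V$ keeps this distribution and $X_{-1}$ is an independent standard Gaussian matrix.

For $F\subset S$, let $L_F$ be the conditional density of $X_F$ given $V$ and $S$, relative to the standard Gaussian law. By symmetry, it is the same function for every $S\supset F$. Step 2 gives $L_F\le(2r)^{|F|}\Lambda_F$, where $\Lambda_F$ is the joint density of $(y_\perp,W_F)$ divided by the product of its two marginals.

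This ratio is that of $n-1$ independent bivariate normal pairs with squared correlation $\varrho^2=|F|a^2/(1+s'a^2)$. Note that $\varrho^2/(1-\varrho^2)\le|F|a^2$. A Gaussian integral gives

$$\mathrm E_S\Lambda_F^u=\big\{(1-\varrho^2)^{-u/2}(1-u^2\varrho^2)^{-1/2}\big\}^{n-1}\le e^{u(1+u)na^2|F|/2}=p^{u(1+u)\rho'|F|},$$

where $\mathrm E_S$ is expectation given $S$.

The law of $(V,X_{-1})$ has density $\bar L=m^{-s'}\sum_SL_S$ relative to $\mathbb P_0$. By symmetry, $\mathrm E_0\bar L^{1+u}=\mathrm E_S\bar L^u$. For another support $\tilde S$ we have $\mathrm E_S(L_{\tilde S}\mid V,X_S)=L_{S\cap\tilde S}$. The fraction of supports with $S\cap\tilde S=F$ is at most $m^{-|F|}$. Conditional Jensen's inequality and subadditivity of $x\mapsto x^u$ now give

$$\mathrm E_0\bar L^{1+u}\le\sum_{F\subset S}m^{-u|F|}\,\mathrm E_SL_F^u\le\Big\{1+(2r/m)^up^{u(1+u)\rho'}\Big\}^{s'} .$$

The right side tends to one, because

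$$s'm^{-u}p^{u(1+u)\rho'}=p^{(1+u)\nu-u+u(1+u)\rho'+o(1)}\to0$$

by the choice of $u$. The Kullback–Leibler divergence from $\mathbb P_0$ is at most $u^{-1}\log\mathrm E_0\bar L^{1+u}\to0$. By Pinsker's inequality, we may work under $\mathbb P_0$.

**Step 4: a location problem.** Under $\mathbb P_0$, the pair $(X,y_\perp)$ is independent of $(\vartheta,R,\epsilon_0)$. Condition on this pair. The remaining observation $y_0$ is equivalent to

$$\vartheta+N,\qquad N=\frac{as'm_R+\epsilon_0}{\|X_1\|_n\sqrt{v_n}} .$$

The variable $N$ is centred and independent of $\vartheta$. Since $\mathrm Em_R^4\le3$, we have $\mathrm EN^4\le C$ when $\|X_1\|_n\ge1/2$, with an absolute constant $C$.

For any function $f$, substituting $x=\vartheta+N$ gives, for large $M$,

$$
\begin{aligned}
\mathrm E\{f(\vartheta+N)-\vartheta\}^2&\ge\frac1{2M^2}\int_{|x|\le M^2-M}\mathrm E\big[(f(x)-x+N)^2\,\mathbf 1\{|N|\le M\}\big]dx\\
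&\ge(1-1/M)\big(\mathrm{Var}\,N-C/M^2\big).
\end{aligned}
$$

Here $\|X_1\|_n\to1$ in probability, so

$$\mathrm{Var}\,N=(1+o_p(1))\,\frac{1+2\rho'\kappa_n^2\,\mathrm{Var}(m_R)}{v_n}.$$

As $n\to\infty$, $m_R$ converges to the mean of a standard normal variable on its $R$-th quantile interval. The variance of this limit tends to one as $r\to\infty$. Also $\{1+2\rho(\nu)\kappa_n^2\}/v_n$ is bounded away from zero. Taking $\pi$ small, $\rho'$ close to $\rho(\nu)$, and $r$ and $M$ large proves the lower bound in (3). □

### A.6 Proofs of Corollary 2.1 and Proposition 3.1

*Proof of Corollary 2.1.* If $\kappa_n\to0$, then (A.7) gives the normal limit along every sequence in $\mathcal P_n$.

Conversely, suppose $\kappa_n\to\kappa\in(0,\infty)$ along a subsequence. A uniform $N(0,1)$ limit would give $\mathcal R_n(K)\le1+o(1)$ there, which contradicts (3) for small $\iota$. If $\kappa_n\to\infty$ along a subsequence, uniform $\sqrt n$-consistency would give $\mathcal R_n(K)=o(\kappa_n^2)$, which again contradicts (3). □

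*Proof of Proposition 3.1.* Stationarity is immediate. For distinct $j,k\le s+1$, the column $X_j$ is uniform on $\{\pm1\}^n$ and independent of $\{F_i\}$. The sequence $X_{i,j}X_{i,k}$ is either a shift of $\{F_i\}$ or a product of two distinct shifts, and both are i.i.d. random signs. This proves the claim on pairs. Assumption 1 follows, with $\Sigma=I$ and $\eta=X_1$.

The noiseless estimator is soft thresholding, so $T=S_0$ and $h_j=w$ on $S_0$. We check (A.2) for three groups of coordinates.

- For $j\in S_0$, $(\Delta h)_j=(w/n)\sum_i\sum_{k\in S_0\setminus\{j\}}F_{i-j}F_{i-k}$. Each product of two signs occurs at most twice, so the variance is at most $2sw^2/n$. Hence $\|(\Delta h)_{S_0}\|_2=O_p(n^{-1/2})$.
- For $j=1$, $\sqrt n(\Delta h)_1=\sqrt nA'h=sw\,n^{-1/2}\sum_{i=1}^nF_i+O_p(ws^{3/2}/\sqrt n)$.
- For $j>s+1$, Hoeffding's inequality conditional on $Xh$ bounds the maximum by $O_p(\lambda_0\|Xh\|_n)=o_p(\lambda_0)$.

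So (A.2) holds, and $s=o(\sqrt n)$. By (A.6),

$$\sqrt n(\hat b_1-\beta_1^0)=\frac1{\sqrt n}\sum_i\xi_i\epsilon_i+\frac{c_0}{\sqrt n}\sum_iF_i+o_p(1)\Rightarrow N(0,1+c_0^2).$$

Step 4 of Appendix A.2 gives $\hat\sigma^2\to1$ in probability. □
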